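# Optimal Rate and Size in Online Coreset Selection for Learning Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Set-membership identification from streaming data is practical only if most samples can be discarded. Li, Shi and Shi proposed a centroid-based threshold rule for this purpose and proved that the volume of the feasible set tends to zero. In this work, we determine how fast the set shrinks and how many samples must be selected. Under persistent excitation and a tight disturbance bound, the *diameter* is shown to vanish almost surely. When the disturbance has mass of order $\epsilon^p$ within $\epsilon$ of each bound and the regressors are well conditioned, the diameter after $K$ samples in dimension $n$ has order $(n/K)^{1/p}$. This is within a dimension-free factor of the full-data diameter. A capped version of the rule retains this accuracy with $O(n\ln K)$ expected selections, and every rule with this accuracy needs $\Omega(n\ln K)$. For a family of stable systems with uniform disturbances, the original rule at any fixed threshold makes $\Theta(n^{3/2}\ln K)$ expected selections.

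**Index Terms**—Online coreset selection, set-membership identification, convergence rates, lower bounds.

## I. Introduction

Robust data-driven controllers are designed for every model that the data have not ruled out. Set-membership identification (SMI) computes this *feasible set*, whose diameter governs how conservative the design is. Each sample adds constraints, so an online implementation has to decide which samples to keep.

Selective updates in SMI go back to Fogel and Huang [2]. Related ideas appear in machine learning, in selective sampling [3] and in compression schemes built from cutting planes [4].

Convergence rates for SMI have mainly been obtained for the full dataset. For regression, almost sure convergence of the diameter was proved in [5] and finite-sample bounds in [6]. For linear systems with $n_x$ states, $n$ regressors and, for example, uniform noise, [7] bounded the Frobenius diameter by $\tilde O(n_x^{3/2}n^2/K)$ and noted that rates for cheaper approximations were unknown. A minimax lower bound of order $1/K$ was given in [8]. Recent work treats bilinear systems [9], analytic nonlinear systems [10] and contextual bandits [11], again keeping every sample.

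The closest work is that of Li, Shi and Shi [1]. Their rule keeps a sample when it cuts the current polytope deeply enough relative to its centroid. Their main result, [1, Thm. 1], states that each selection contracts the volume, bounds the wait for the next selection, and concludes that the volume tends to zero. It gives no rate in $K$, and a set of small volume can still be long. Convergence to the true parameter is obtained there under an extra sign condition on the trajectory of the centroid [1, Assumption 5]. The bound on the coreset size [1, Thm. 3] needs a condition on the shape of the polytopes [1, Assumption 6] and is exponential in $n$ at a fixed threshold.

In this paper, we remove both conditions and obtain matching upper and lower bounds. The main difficulty is that the rule can discard a sample that refutes a given false parameter. Our key observation is that whenever this is likely, the opposite side of the sample is comparably likely to cut off the centroid. The product of the volume and the indicator that the false parameter survives therefore contracts at a dimension-free rate. We combine this with three known devices: the method of mixtures [12], Gluskin's use of Šidák's inequality to bound volumes [13], and the compactness argument for cutting planes [14]. Counting deep cuts by a volume potential is also classical, and is used in [1] and [11]. The contributions are as follows.

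1. The diameter under the rule of [1] converges to zero almost surely for every tight disturbance law (**Theorem 1**). A sharp limit is obtained when the bound is overestimated (**Corollary 1**).
2. For power-law boundary mass, we prove a finite-sample diameter bound with no $\ln K$ factor and find the exact almost sure order (**Theorem 2**).
3. We bound the number of selections without a shape condition and reduce it to $O(n\ln K)$ by capping the threshold (**Theorem 3**). For well-conditioned regressors, both the accuracy and the size are optimal among all selection rules (**Theorem 4**).

Section II gives preliminaries, Section III the selection rule and Section IV the main results. Section V discusses extensions, Section VI works out an example and Section VII concludes.

*Notation:* We write $[i:j]=\{i,\dots,j\}$ and $[K]=[1:K]$. The Euclidean norm is $\|\cdot\|$. The $d$-dimensional volume is $\mu_d$, with $\mu=\mu_n$, and $v_d$ is the volume of the unit ball. For a set $P$, $P-P=\{\theta-\theta':\theta,\theta'\in P\}$.

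## II. Preliminaries and Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\tag{1}$$
with unknown $A,B$ and regressor $z_k=[x_k^T\ u_k^T]^T\in\mathbb R^n$, $n=n_x+n_u$. As in [1], the rows of $[A\ B]$ are identified separately. Fix a row $i$, call it $\theta_*^T$, and put $\varphi_k=z_{k-1}$, $y_k=x_k(i)$ and $\omega_k=w_{k-1}(i)$. Then
$$y_k=\varphi_k^T\theta_*+\omega_k,\qquad k\ge1.\tag{2}$$

### A. Preliminaries

*1) Set-membership identification:*

**Assumption 1.** For a filtration $(\mathcal F_k)$, the vector $\varphi_k$ is $\mathcal F_{k-1}$-measurable and $\|\varphi_k\|\le b$. The $\omega_k$ are identically distributed, $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$, with $|\omega_k|\le\bar w$ for a known $\bar w>0$. The parameter $\theta_*$ lies in a known polytope $P_0$.

Feedback inputs are allowed. Sample $k$ and the full dataset give the sets
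$$S_k=\{\theta:|y_k-\varphi_k^T\theta|\le\bar w\},\qquad \bar P_K=P_0\cap\bigcap_{k\le K}S_k .$$
All constructions commute with translations, so **in the analysis we place the origin at $\theta_*$**. With the slacks $s_k^\pm=\bar w\pm\omega_k\geq0$ and $s_k=\min\{s_k^+,s_k^-\}$,
$$S_k=\{\theta:\ \varphi_k^T\theta\le s_k^+,\ -\varphi_k^T\theta\le s_k^-\}.\tag{3}$$

*2) Polyhedra and polytopes:* Let $g(P)$ be the centroid of a polytope $P\subset\mathbb R^n$, taken in its affine hull. Define
$$\tilde h_P(\xi)=\max_{\theta\in P}\xi^T(\theta-g(P)),\qquad W_P(\xi)=\tilde h_P(\xi)+\tilde h_P(-\xi).$$
We use four known facts.

- **(F1)** $\tilde h_P(\xi)\ge W_P(\xi)/(n+1)$ [15].
- **(F2)** If $\mu(P)>0$, $\xi\ne0$ and $\alpha\in[0,1)$, then [16], [17]
$$\mu\{\theta\in P:\xi^T(\theta-g(P))\ge\alpha\tilde h_P(\xi)\}\ge\Big(\frac{(1-\alpha)n}{n+1}\Big)^n\mu(P).$$
The factor is at least $e^{-1}$ for $\alpha=0$ and at least $e^{-2}$ for $\alpha=1/(n+1)$.
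- **(F3)** A compact $P\subset\mathbb R^d$ satisfies $\mu_d(P)\le(3\operatorname{diam}P/\sqrt d)^d$. This follows from the isodiametric inequality [15] and $v_d\le(2\pi e/d)^{d/2}$.
- **(F4)** Centered jointly Gaussian variables satisfy $\mathbb P(|X_j|\le c_j\ \forall j)\ge\prod_j\mathbb P(|X_j|\le c_j)$ [18].

### B. Problem Formulation

A selection rule produces decisions $\gamma_k\in\{0,1\}$. It sets $P_k=P_{k-1}\cap S_k$ if $\gamma_k=1$, and $P_k=P_{k-1}$ otherwise. Thus $\theta_*\in\bar P_k\subseteq P_k$. Write
$$D_k=\operatorname{diam}P_k,\qquad V_k=\mu(P_k),\qquad g_k=g(P_k),\qquad T(K)=\sum_{k\le K}\gamma_k .$$

**Problem 1:** Does $D_K$ tend to zero under excitation and tightness alone?

**Problem 2:** At what rate, and how does it compare with $\operatorname{diam}\bar P_K$?

**Problem 3:** How small can $T(K)$ be if the full-data accuracy is to be kept?

## III. Online Coreset Selection Design

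### A. Criterion for Coreset Selection

Fix a threshold $\alpha_0\in(-1,0)$ and put $a=-\alpha_0$. Fix also a deterministic nonincreasing sequence of *caps* $m_k\in(0,\infty]$. Define the margins
$$\ell_k^\pm=\min\{a\,\tilde h_{P_{k-1}}(\pm\varphi_k),\ m_k\}$$
and the criterion
$$\gamma_k=1\iff \bar w\pm(y_k-\varphi_k^Tg_{k-1})\le\ell_k^\pm\ \text{ for at least one sign.}\tag{4}$$
For $m_k\equiv\infty$, this is the criterion of [1] with denominators cleared. We call it the *uncapped rule*.

Let $W_k=W_{P_{k-1}}(\varphi_k)$ and $\psi_k^\pm=\pm\varphi_k^Tg_{k-1}+\ell_k^\pm$. These quantities are $\mathcal F_{k-1}$-measurable.

**Proposition 1.** Under Assumption 1:

(i) $\gamma_k=1$ if and only if $s_k^+\le\psi_k^+$ or $s_k^-\le\psi_k^-$.

(ii) $\max\{\psi_k^+,\psi_k^-\}\ge\frac12\min\{aW_k,m_k\}$.

(iii) If $\gamma_k=1$, some $\xi_k\in P_{k-1}$ is at distance at least $(1-a)W_k/((n+1)b)$ from $P_k$.

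*Proof:* Statement (i) restates (4). For (ii), note that $\psi_k^++\psi_k^-=\ell_k^++\ell_k^-\ge\min\{aW_k,m_k\}$.

For (iii), suppose by symmetry that $s_k^+\le\psi_k^+$, and let $\xi_k$ maximize $\varphi_k^T\theta$ over $P_{k-1}$. Every $\theta\in P_k$ satisfies
$$\varphi_k^T\theta\le\psi_k^+\le\varphi_k^T\xi_k-(1-a)\tilde h_{P_{k-1}}(\varphi_k).$$
Now use (F1) and $\|\varphi_k\|\le b$. ∎

### B. Online Learning Framework

**Algorithm 1.** Given $P_0$, $\alpha_0$ and $(m_k)$, repeat for $k=1,2,\dots$:

1. Compute $\ell_k^\pm$ by two linear programs and evaluate (4).
2. If $\gamma_k=1$, set $P_k=P_{k-1}\cap S_k$ and recompute the centroid.
3. Otherwise set $P_k=P_{k-1}$ and discard the sample permanently.

The cap adds only two comparisons per step to the algorithm of [1].

## IV. Convergence Analysis

**Definition 1 (Excitation).** Let $\beta>0$, $\nu\in(0,1]$, $N\ge2$ and $I_t=[\lfloor t/2\rfloor+1:t]$. Let $\mathcal E=\mathcal E(\beta,\nu,N)$ be the event that, for every integer $t\ge N$ and every unit vector $v$, at least $\nu t$ indices $k\in I_t$ satisfy $|\varphi_k^Tv|\ge\beta$.

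**Assumption 2 (Tightness).** There is a nondecreasing $q:[0,\infty]\to[0,1]$, vanishing only at $0$, such that $\mathbb P(s_k^\pm<\epsilon)\ge q(\epsilon)$ for both signs and all $\epsilon$.

**Assumption 3 (Boundary exponent).** For some $p,c_q,c_Q>0$, Assumption 2 holds with $q(\epsilon)=c_q\min\{\epsilon,\bar w\}^p$, and $\mathbb P(s_k\le\epsilon)\le c_Q\epsilon^p$ for all $\epsilon\ge0$. Moreover, $\theta_*+[-r,r]^n\subseteq P_0$ for some $r>0$.

**Remark 1.** The persistent excitation condition of [1] is $N_u^{-1}\sum z_kz_k^T\succeq\beta^2I$ on every block of $N_u$ consecutive samples. It implies $\mathcal E(\beta,1/(4N_u),2N_u)$. Indeed, each block contains an index with $|z_k^Tv|\ge\beta$, and $I_t$ contains at least $t/(4N_u)$ disjoint blocks when $t\ge2N_u$.

**Remark 2.** In [1], tightness is written for the union of the two end intervals, but the proof uses it at each end, as in Assumption 2. One end is not enough. If $x_{k+1}=w_k$ is uniform on $[1/2,1]$ and $x_0=\bar w=1$, no $\theta\in[0,1]$ is ever refuted.

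Assumption 3 is used only for rates and sizes. Uniform and truncated Gaussian laws have $p=1$. The margin $r$ can be ensured by enlarging $P_0$.

### A. Feasible Set Convergence Guarantees

We first solve Problem 1.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(i) For $\epsilon>0$ and $K\ge N$,
$$\mathbb P(\mathcal E\cap\{D_K>\epsilon\})\le\exp\Big(M_\epsilon-\frac{\nu K}{2}\,q\big(\tfrac12\min\{a\beta\epsilon,m_K\}\big)\Big),$$
where $M_\epsilon=\big(1+\frac{2(n+1)bD_0}{(1-a)\beta\epsilon}\big)^n$.

(ii) If $\sum_kq(m_k/2)=\infty$, in particular for the uncapped rule, then $D_K\to0$ almost surely on $\mathcal E$.

*Proof:* Let $\mathcal A_k=\{\gamma_k=1,\ W_k\ge\beta\epsilon\}$ and $\pi_k=\mathbb P(\mathcal A_k\mid\mathcal F_{k-1})$. If $\mathcal A_k$ and $\mathcal A_{k'}$ occur with $k<k'$, then $\xi_{k'}\in P_k$. Proposition 1(iii) gives
$$\|\xi_k-\xi_{k'}\|\ge\eta:=\frac{(1-a)\beta\epsilon}{(n+1)b}.$$
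The open balls of radius $\eta/2$ around these points are disjoint and lie in a ball of radius $D_0+\eta/2$. Hence
$$\sum_k\mathbf 1_{\mathcal A_k}\le M_\epsilon.\tag{5}$$

Put $f_k=q(\frac12\min\{a\beta\epsilon,m_k\})$, a nonincreasing sequence. By Proposition 1(i) and (ii), $\pi_k\ge f_k$ whenever $W_k\ge\beta\epsilon$. If $D_t>\epsilon$, there is $v\in P_t-P_t$ with $\|v\|>\epsilon$, and $W_k\ge|\varphi_k^Tv|$ for all $k\le t$. Therefore, for $t\ge N$,
$$\sum_{k\in I_t}\pi_k\ge\nu tf_t\quad\text{on }\mathcal E\cap\{D_t>\epsilon\}.\tag{6}$$

Since $\mathbb E[e^{-\mathbf 1_{\mathcal A_k}}\mid\mathcal F_{k-1}]\le e^{-\pi_k/2}$, we have $\mathbb E\exp\sum_{k\le K}(\pi_k/2-\mathbf 1_{\mathcal A_k})\le1$. By (5), $\mathbb E\exp(\frac12\sum_{k\le K}\pi_k)\le e^{M_\epsilon}$. Markov's inequality and (6) prove (i).

For (ii), (5) implies that $\sum_k\pi_k<\infty$ almost surely. On the other hand, $f_k\ge q(a\beta\epsilon/2)\,q(m_k/2)$, so $\sum_kf_k=\infty$. Cauchy condensation gives $\sum_j2^jf_{2^j}=\infty$. The windows $I_{2^j}$ are disjoint, so (6) gives $\sum_k\pi_k=\infty$ on $\mathcal E\cap\{\lim_KD_K>\epsilon\}$. This event is thus null for every $\epsilon>0$. ∎

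**Remark 3.** By (F3), Theorem 1 implies the volume convergence in [1, Thm. 1]. It also gives [1, Cor. 1] without its sign condition.

The constant $M_\epsilon$ is exponential in $n$. The sharp rate requires two further lemmas. The first converts loss of volume into a bound on every chord, and it needs no excitation.

**Lemma 1.** Let Assumptions 1 and 2 hold, and suppose that $V_k>0$ almost surely for all $k$. For integers $0\le t_0\le t$ there is an $\mathcal F_t$-measurable $Z_{t_0,t}>0$ with $\mathbb E[Z_{t_0,t}\mid\mathcal F_{t_0}]\le1$ such that, for all $v\in P_t-P_t$,
$$\frac1{2e}\sum_{k=t_0+1}^{t}q\Big(\min\Big\{\frac{a|\varphi_k^Tv|}{8},\frac{m_k}{2}\Big\}\Big)\le n\ln2+2\ln\frac{V_{t_0}}{V_t}+\ln Z_{t_0,t}.\tag{7}$$

*Proof:* We proceed in three steps.

*Step 1: one-step contraction.* Fix $\theta\in\mathbb R^n$ and let $\tau=\tau_k(\theta)=\frac12\min\{a|\varphi_k^T\theta|,m_k\}$. We claim that
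$$\mathbb E\big[V_k\mathbf 1_{\{\theta\in P_k\}}\mid\mathcal F_{k-1}\big]\le\big(1-q(\tau)/e\big)\,V_{k-1}\mathbf 1_{\{\theta\in P_{k-1}\}}.\tag{8}$$
We may assume that $\theta\in P_{k-1}$, that $\tau>0$ and, by symmetry, that $\varphi_k^T\theta>0$. There are two $\mathcal F_{k-1}$-measurable cases.

- Suppose $\varphi_k^Tg_{k-1}\le-\tau$. On $\{s_k^-<\tau\}$ we have $s_k^-<-\varphi_k^Tg_{k-1}\le\psi_k^-$, so the sample is selected. By (3), it removes every $\theta'$ with $-\varphi_k^T(\theta'-g_{k-1})\ge0$. By (F2), $V_k\le(1-1/e)V_{k-1}$.
- Suppose $\varphi_k^Tg_{k-1}>-\tau$. Then $\varphi_k^Tg_{k-1}+m_k\ge\tau$, and
$$\varphi_k^Tg_{k-1}+a\tilde h_{P_{k-1}}(\varphi_k)\ge(1-a)\varphi_k^Tg_{k-1}+a\varphi_k^T\theta\ge\tau .$$
Hence $\psi_k^+\ge\tau$. On $\{s_k^+<\tau\}$ the sample is selected, and it removes $\theta$ because $\varphi_k^T\theta\ge2\tau$.

In each case the event has conditional probability at least $q(\tau)$. Since $V_k\mathbf 1_{\{\theta\in P_k\}}$ never increases, (8) follows.

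*Step 2: mixing.* Define
$$\Lambda(\theta)=\frac1e\sum_{k=t_0+1}^tq(\tau_k(\theta)),\qquad Z_{t_0,t}=\frac{V_t}{V_{t_0}^2}\int_{P_t}e^{\Lambda(\theta)}\,d\theta .$$
Iterating (8) with $(1-x)e^x\le1$ gives
$$\mathbb E\big[V_t\mathbf 1_{\{\theta\in P_t\}}e^{\Lambda(\theta)}\mid\mathcal F_{t_0}\big]\le V_{t_0}\mathbf 1_{\{\theta\in P_{t_0}\}}.$$
Integrating over $\theta$ and using Tonelli's theorem, $\mathbb E[Z_{t_0,t}\mid\mathcal F_{t_0}]\le1$.

*Step 3: convexity.* Let $v=\theta_1-\theta_2$ with $\theta_1,\theta_2\in P_t$. For $\theta\in P_t$, the points $\theta_j'=(\theta+\theta_j)/2$ lie in $P_t$ and differ by $v/2$. For each $k$, one of them therefore satisfies $|\varphi_k^T\theta_j'|\ge|\varphi_k^Tv|/4$. Hence $\Lambda(\theta_1')+\Lambda(\theta_2')\ge\Lambda(v/4)$, and
$$e^{\Lambda(\theta_1')}+e^{\Lambda(\theta_2')}\ge2e^{\Lambda(v/4)/2}.$$
Integrate over $\theta\in P_t$. Each map $\theta\mapsto\theta_j'$ has Jacobian $2^{-n}$ and sends $P_t$ into itself, so $2^n\int_{P_t}e^\Lambda\ge V_te^{\Lambda(v/4)/2}$. Taking logarithms gives (7). ∎

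The second lemma shows that the full-data set, and all of its large sections, have substantial volume. Put
$$\sigma_K=\frac1b\Big(\frac{n}{c_QK}\Big)^{1/p},\qquad K_*=\frac{n}{c_Q(br)^p}.$$

**Lemma 2.** Let Assumptions 1 and 3 hold and let $K\ge K_*$. There are a constant $\kappa_p$, depending only on $p$, and a random variable $\zeta_K\ge0$ with $\mathbb Ee^{p\zeta_K/2}\le e^{\kappa_pn}$ such that
$$\mu_d(\bar P_K\cap E)\ge\sigma_K^d\,e^{-\zeta_K}\tag{9}$$
simultaneously for all linear subspaces $E$ of dimension $d\ge n/2$. In particular, $V_k>0$ almost surely for all $k$.

*Proof:* Let $G(x)=\mathbb P(|\mathcal N(0,1)|\le x)$ and $\zeta_K=-\sum_{k\le K}\ln G(s_k/(b\sigma_K))$.

Fix the data and let $X$ be a standard Gaussian vector in $E$. Since $\sigma_K\le r$, we have $\sigma_KX\in\bar P_K$ whenever $|X(j)|\le1$ for all $j\in[n]$ and $\sigma_K|\varphi_k^TX|\le s_k$ for all $k\in[K]$. The variances of $X(j)$ and $\varphi_k^TX$ are at most $1$ and $b^2$. By (F4) and $G(1)>2/3$,
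$$\mathbb P_X(\sigma_KX\in\bar P_K)\ge G(1)^ne^{-\zeta_K}\ge(4/9)^de^{-\zeta_K}.$$
The density of $\sigma_KX$ is at most $(2\pi\sigma_K^2)^{-d/2}$, and $\frac49\sqrt{2\pi}>1$. This proves (9).

The function $f=G^{-p/2}$ decreases to $1$. Let $\kappa_p=\int_0^\infty(-f'(x))x^p\,dx$. This is finite, because the integrand is $O(x^{p/2-1})$ at zero and has Gaussian decay at infinity. Then
$$\mathbb Ef\Big(\frac{s_k}{b\sigma_K}\Big)=1+\int_0^\infty(-f'(x))\,\mathbb P(s_k\le b\sigma_Kx)\,dx\le1+\frac{\kappa_pn}{K}.$$
The $s_k$ are independent, so $\mathbb Ee^{p\zeta_K/2}\le e^{\kappa_pn}$. ∎

Define the condition number
$$\chi=2+\frac{b}{a\beta\sqrt n}\Big(\frac{c_Q}{\nu c_q}\Big)^{1/p}.$$
For $L>0$ and real $t>0$, define
$$\epsilon_t=\Big(\frac{2eL}{\nu c_qt}\Big)^{1/p},\qquad d_t=\frac{8\epsilon_t}{a\beta},$$
$$N_1=\max\Big\{N,\frac{2eL}{\nu c_q\bar w^p}\Big\},\qquad K_0=\max\Big\{K_*,\ N_1,\ N_1\Big(\frac{D_0}{d_{N_1}}\Big)^p\Big\}.$$
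We can now state the main result.

**Theorem 2.** Let Assumptions 1 and 3 hold. There is a constant $C_p\geq2$, depending only on $p$, with the following properties.

(i) Let $\delta\in(0,1)$ and $L\ge C_p(n\ln\chi+\ln(1/\delta))$. Suppose that $m_k\ge2\epsilon_k$ for all $k$, as is the case for the uncapped rule. Then for every $K\ge K_0$,
$$\mathbb P\Big(\mathcal E\cap\Big\{D_K>\frac{8}{a\beta}\Big(\frac{2eL}{\nu c_qK}\Big)^{1/p}\Big\}\Big)\le\delta.\tag{10}$$

(ii) For the uncapped rule, almost surely on $\mathcal E$,
$$\frac{2}{b\,c_Q^{1/p}}\le\limsup_{K\to\infty}\Big(\frac{K}{\ln\ln K}\Big)^{1/p}D_K\le\frac8{a\beta}\Big(\frac{8eC_p}{\nu c_q}\Big)^{1/p}.$$

*Proof:* For (i), note that $L\ge n$. Let $t_j=\lfloor K/2^j\rfloor$, so that $I_{t_j}=[t_{j+1}+1:t_j]$. Let $\Pi_j=\prod_{l=0}^{j-1}Z_{t_{l+1},t_l}$. Successive conditioning gives $\mathbb E\Pi_j\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
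$$\Pi_j\le\frac{2^{j+1}}\delta\ \text{ for all }j\ge1,\qquad\zeta_K\le\frac2p\Big(\kappa_pn+\ln\frac2\delta\Big).\tag{11}$$
Suppose that (11) and $\mathcal E$ hold and that $D_K>d_K$. We derive a contradiction by going back to the last time at which the diameter was small.

Let $j\ge1$ be the least index with $t_j<N_1$ or $D_{t_j}\le d_{t_j}$. Since $t_{j-1}\ge N_1\geq2$, we have $t_j\ge1$, and so $K/t_j\le2^{j+1}\le4^j$. If $D_{t_j}\le d_{t_j}$, then $D_{t_j}\le4^{j/p}d_K$. If $t_j<N_1$, the definition of $K_0$ gives
$$D_{t_j}\le D_0\le(K/N_1)^{1/p}d_{N_1}=(K/N_1)^{2/p}d_K\le16^{j/p}d_K .$$
In both cases $D_{t_j}\le16^{j/p}d_K$. The definitions also give
$$\frac{d_K}{\sqrt n\,\sigma_K}\le8\chi\Big(\frac{2eL}n\Big)^{1/p}.\tag{12}$$
Apply (F3) to $P_{t_j}$, and (9) with $E=\mathbb R^n$ to $\bar P_K\subseteq P_K$. This yields
$$\ln\frac{V_{t_j}}{V_K}\le n\ln(24\chi)+\frac np\ln\frac{2eL}n+\frac{jn}p\ln16+\zeta_K.\tag{13}$$

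Now let $l<j$. Then $t_l\ge N_1$, so $\epsilon_{t_l}\le\bar w$, and some $v\in P_{t_l}-P_{t_l}$ has $\|v\|>d_{t_l}$. At least $\nu t_l$ indices $k\in I_{t_l}$ satisfy $a|\varphi_k^Tv|/8\ge\epsilon_{t_l}$, and all satisfy $m_k/2\ge\epsilon_{t_l}$. On this window, the left side of (7) is therefore at least $\nu t_lc_q\epsilon_{t_l}^p/(2e)=L$. Summing over $l<j$,
$$jL\le jn\ln2+2\ln\frac{V_{t_j}}{V_K}+\ln\Pi_j .$$
Insert (11) and (13), divide by $j$, and use $\chi\ge2$ and $L\ge n$. We obtain
$$L\le\frac{2n}p\ln\frac Ln+C_p'\Big(n\ln\chi+\ln\frac1\delta\Big).$$
Since $\frac2p\ln x\le\frac x2+\frac2p\ln\frac4p$, it follows that $L\le C_p''(n\ln\chi+\ln(1/\delta))$. The constants $C_p'$ and $C_p''$ depend only on $p$, and not on the choice of $C_p$. Taking $C_p=\max\{2,C_p''+1\}$ gives the contradiction.

For the upper bound in (ii), apply (i) with $K=2^j$, $\delta=j^{-2}$ and $L=C_p(n\ln\chi+2\ln j)$. For large $j$ we have $\epsilon_{N_1}=\bar w$, so $K_0=O(\ln j)\le2^j$. The Borel–Cantelli lemma and the monotonicity of $D_K$ give the claim.

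For the lower bound, $\bar P_K$ contains the ball of radius $\min\{r,\min_{k\le K}s_k/b\}$. By the quantile transform, we may take i.i.d. uniform variables $U_k$ on $[0,1]$ with $U_k\le c_Qs_k^p$. It is known [19] that $\limsup_KK\min_{k\le K}U_k/\ln\ln K=1$ almost surely, and the claim follows. ∎

**Remark 4.** The threshold costs a factor $1/|\alpha_0|$, up to a logarithm, whatever the dimension. This factor cannot be removed from (10). Take $n=1$, $\varphi_k\equiv1$, uniform noise on $[-1,1]$, and $P_0$ of length $1/(aK)$ centered at $\theta_*$. Until its first selection, the uncapped rule selects with probability $1/(2K)$ per step. Hence $D_K=1/(aK)$ with probability at least $1/2$.

### B. Robustness to Disturbance-Bound Mismatch

**Corollary 1.** Let Assumptions 1 and 2 hold, and run the uncapped rule with $\bar w+\Delta$ in place of $\bar w$, where $\Delta\ge0$. Then, almost surely on $\mathcal E$,
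$$\lim_{K\to\infty}D_K\le\frac{2\Delta}{a\beta}.$$
The constant is optimal for the model (2).

*Proof:* The slacks become $s_k^\pm+\Delta$. For $\epsilon>2\Delta/(a\beta)$, the proof of Theorem 1 applies with $f_k=q(a\beta\epsilon/2-\Delta)>0$. For optimality, take $n=1$, $\varphi_k\equiv\beta$, and $P_0$ centered at $\theta_*$ with $D_0<2\Delta/(a\beta)$. Then $\psi_k^\pm<\Delta$, and no sample is ever selected. ∎

**Remark 5.** The explicit bound in [1, Cor. 3] has an additional term, involving the initial radius and a Hoffman constant, that does not vanish with $\Delta$.

### C. Selection Statistics and Expected Coreset Size

Let $H_K=\ln(V_0/\sigma_K^n)+2\kappa_pn/p$, so that $H_K=(n/p)\ln K+O(1)$ as $K\to\infty$. Let $\lambda=\max\{1,a(n+1)\}$.

**Theorem 3.** Let Assumptions 1 and 3 hold and let $K\ge K_*$. Then
$$\mathbb ET(K)\le e^2\frac{c_Q}{c_q}(2\lambda)^pH_K,\tag{14}$$
$$\mathbb ET(K)\le2^pe^2\frac{c_Q}{c_q}H_K+2^pc_Q\sum_{k\le K}m_k^p.\tag{15}$$
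In particular, the caps $m_k=2\epsilon_k$ allowed in Theorem 2 give
$$\mathbb ET(K)\le\frac{c_Q}{c_q}\Big(2^pe^2H_K+4^p\,\frac{2eL}{\nu}(1+\ln K)\Big).\tag{16}$$

*Proof:* We compare selections with cuts that remove a constant fraction of the volume. Let
$$\varrho_k^\pm=\pm\varphi_k^Tg_{k-1}+\ell_k^\pm/\lambda,\qquad\varrho_k=\max\{\varrho_k^+,\varrho_k^-\},$$
and let $\mathcal B_k=\{s_k^+<\varrho_k^+\}\cup\{s_k^-<\varrho_k^-\}$. Then $\mathbb P(\mathcal B_k\mid\mathcal F_{k-1})\ge q(\varrho_k)$.

On $\mathcal B_k$ we have $\varphi_k\ne0$ and the sample is selected. Since $\ell_k^\pm/\lambda\le\tilde h_{P_{k-1}}(\pm\varphi_k)/(n+1)$, (F2) gives $V_k\le(1-e^{-2})V_{k-1}$. Lemma 2 and Jensen's inequality now yield
$$\sum_{k\le K}\mathbb Eq(\varrho_k)\le\mathbb E\sum_{k\le K}\mathbf 1_{\mathcal B_k}\le e^2\,\mathbb E\ln\frac{V_0}{V_K}\le e^2H_K.\tag{17}$$

Next, $\varrho_k\ge|\varphi_k^Tg_{k-1}|$ and $2\varrho_k\ge(\ell_k^++\ell_k^-)/\lambda$. Therefore
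$$\psi_k^\pm=\varrho_k^\pm+(\lambda-1)\ell_k^\pm/\lambda\le2\lambda\varrho_k,\qquad\psi_k^\pm\le\varrho_k+m_k .$$
Because $s_k\le\bar w$, Assumption 3 gives $\mathbb P(s_k\le\epsilon)\le(c_Q/c_q)q(\epsilon)$ for all $\epsilon\geq0$. Also, $q(c\epsilon)\le c^pq(\epsilon)$ for $c\ge1$. By Proposition 1(i),
$$\mathbb P(\gamma_k=1\mid\mathcal F_{k-1})\le\frac{c_Q}{c_q}\min\big\{(2\lambda)^pq(\varrho_k),\ 2^p\big(q(\varrho_k)+c_qm_k^p\big)\big\}.$$
Summing and using (17) proves (14) and (15). Substituting $m_k=2\epsilon_k$ gives (16). ∎

**Remark 6.** The coefficient of $\ln K$ in [1, Thm. 3] is at least $(n/p)(1-a)^{-n}$. For the same rule, (14) gives a coefficient of order $n^{p+1}$, with no condition on shape or excitation.

We now turn to lower bounds. Let $R_K=\sqrt n\,\sigma_K$ and $\rho_p=\frac15e^{-4(\kappa_p+2)/p}$.

**Theorem 4.** Let Assumptions 1 and 3 hold.

(i) For $K\ge K_*$, $\operatorname{diam}\bar P_K\ge\rho_pR_K$ with probability at least $1-e^{-2n}$.

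(ii) Consider arbitrary decisions $(\gamma_k)$, which may depend on $\theta_*$ and on future data. Suppose that, for some $\Gamma\ge1$, $\mathbb P(D_K\le\Gamma R_K)\ge1/2$ for all large $K$. Then
$$\liminf_{K\to\infty}\frac{\mathbb ET(K)}{\ln K}\ge\frac{n}{6\ln J},\qquad J=\big\lceil(2\Gamma/\rho_p)^p\big\rceil .$$

*Proof:* The event $\mathcal G_K=\{\zeta_K\le2(\kappa_p+2)n/p\}$ has probability at least $1-e^{-2n}$. On it, (9) and (F3) show that every subspace $E$ of dimension $d\ge n/2$ satisfies
$$\operatorname{diam}(\bar P_K\cap E)\ge\tfrac13\sqrt d\,\sigma_Ke^{-\zeta_K/d}\ge\rho_pR_K.\tag{18}$$
Taking $E=\mathbb R^n$ proves (i).

For (ii), suppose that $\mathcal G_K$ holds and that at most $n/2$ samples are selected in $[K+1:JK]$. Let $E$ be the orthogonal complement of their regressors. By (3), their slabs contain $E$, so $\bar P_K\cap E\subseteq P_{JK}$. Then (18) gives
$$D_{JK}\ge\rho_pR_K=\rho_pJ^{1/p}R_{JK}\ge2\Gamma R_{JK}.$$
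Thus, for large $K$, more than $n/2$ samples are selected in $[K+1:JK]$ with probability at least $\frac12-e^{-2}>\frac13$. Hence $\mathbb E[T(JK)-T(K)]\ge n/6$. Summing along the powers of $J$ completes the proof. ∎

**Remark 7.** Take $\delta=e^{-2n}$, the smallest admissible $L$, and $m_k=2\epsilon_k$. By (10), (12) and Theorem 4(i), for $K\ge K_0$,
$$\operatorname{diam}\bar P_K\le D_K\le C\chi(\ln\chi)^{1/p}\operatorname{diam}\bar P_K$$
outside an event of probability at most $2e^{-2n}+\mathbb P(\mathcal E^c)$. Here $C$ depends only on $p$.

Call a family of problems *well conditioned* if $\chi$, $1/\nu$ and $c_Q/c_q$ are bounded independently of $n$. For such a family the factor above is dimension-free, and (16) is $O(n\ln K)$ for large $K$. By Theorem 4, neither order can be improved.

## V. Extensions and Discussion

### A. Nonlinear Models and Decaying Excitation

The proofs use only the regression model (2). They therefore cover nonlinear systems that are linear in the parameters, with $\varphi_k$ a bounded vector of known basis functions. Persistent excitation can also be weakened.

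**Corollary 2.** Let Assumptions 1 and 3 hold and put $\Omega_K=\min_{\|v\|=1}\sum_{k\le K}|\varphi_k^Tv|^p$. For the uncapped rule, $\Omega_KD_K^p=O(\ln K)$ almost surely. In particular, $D_K\to0$ almost surely on $\{\Omega_K/\ln K\to\infty\}$.

*Proof:* By Markov's inequality and the Borel–Cantelli lemma, $Z_{0,K}\le K^2$ and $e^{p\zeta_K/2}\le K^2$ for all large $K$, almost surely. By (9), the right side of (7) with $t_0=0$ and $t=K$ is then at most a constant times $\ln K$. Choose $v\in P_K-P_K$ with $\|v\|=D_K$. All arguments of $q$ lie in $[0,bD_0]$, where $q(x)\ge cx^p$ for some $c>0$. The left side of (7) is therefore at least a positive constant times $\Omega_KD_K^p$. ∎

### B. Scope of the Results

The uncapped rule needs no statistical constants. Tuning the cap requires $p$, a lower bound on $\nu c_q$ and an upper bound on $\ln\chi$. Centroids are assumed exact, as in [1, Thm. 1].

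The count $T(K)$ is per row. As in [1], it includes samples that later become redundant, so it measures the number of polytope and centroid updates. Theorem 4 is not a lower bound on storage after pruning.

## VI. Illustrative Example

We show that well-conditioned systems exist in every dimension, and that the cap gives a strict gain. In (1), let $x_0=0$ and let the spectral norms satisfy $\|A\|\le1/2$ and $\|B\|\le1$. Let all entries of all $u_k$ and $w_k$ be independent and uniform on $[-1,1]$. Take $P_0=[-2,2]^n$ in the original coordinates, and fix $\alpha_0\in(-1,0)$. Below, $c,C,C'$ and the constants in $\Theta(\cdot)$ depend only on $\alpha_0$. How large $K$ must be may also depend on $n$.

**Corollary 3.** For all large $K$:

(i) The uncapped rule has $D_K\le Cn/K$ with probability at least $1-e^{-n}$, and $\mathbb ET(K)=\Theta(n^{3/2}\ln K)$.

(ii) With caps $m_k=C'n/k$, the same diameter bound holds and $\mathbb ET(K)=\Theta(n\ln K)$.

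(iii) $\operatorname{diam}\bar P_K\ge cn/K$ with probability at least $1-e^{-2n}$. Every rule satisfying the diameter bound in (i) for all large $K$ has $\liminf_K\mathbb ET(K)/\ln K\ge cn$.

*Proof:* Let $\mathcal F_k=\sigma(u_0,\dots,u_k,w_0,\dots,w_{k-1})$. From $\|x_{k+1}\|\le\frac12\|x_k\|+\sqrt{2n}$ we get $\|z_k\|\le b=3\sqrt n$. Assumption 3 holds with $p=r=c_Q=1$ and $c_q=1/2$. Thus $\sigma_K=\sqrt n/(3K)$ and $R_K=n/(3K)$, and (iii) follows from Theorem 4.

*Excitation.* For $k\ge2$, given $\mathcal F_{k-2}$, the vector $\varphi_k$ is uniform on a translate of $[-1,1]^n$. Hyperplane sections of the unit cube have volume at most $\sqrt2$ [20]. For a unit vector $v$, the conditional density of $\varphi_k^Tv$ is therefore at most $1/\sqrt2$. Hence $\mathbb P(|\varphi_k^Tv|\ge1/3\mid\mathcal F_{k-2})\ge1/2$.

By the Azuma–Hoeffding inequality, at least $t/8$ indices of $I_t$ satisfy $|\varphi_k^Tv|\ge1/3$, except with probability at most $e^{-t/16}$. Take a union bound over $t\ge N$ and over a $1/(6b)$-net of the sphere. For $\mathcal E=\mathcal E(1/6,1/8,N)$, this gives
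$$\mathbb P(\mathcal E^c)\le17(1+36\sqrt n)^ne^{-N/16},\qquad\chi=2+288/a .$$

*Diameter.* Take $N=\lceil K^{1/3}\rceil$, $\delta=e^{-x}$ with $0<x\le2\ln K$, and the smallest admissible $L$. For large $K$, uniformly in $x$, we have $\mathbb P(\mathcal E^c)\le K^{-2}$, $N_1=N$ and $K_0=O(N^2)\le K$. For the uncapped rule, Theorem 2 gives
$$\mathbb P\big(D_K>C(n+x)/K\big)\le e^{-x}+K^{-2}.\tag{19}$$
The choice $x=2n$ proves the diameter bound in (i). For this $x$, the caps $m_k=2\epsilon_k$ have the form $C'n/k$, and (19) holds for them too. Together with (16) and (iii), this proves (ii).

*Uncapped rule, upper bound on selections.* Integrating (19) and using $D_k\le D_0$ gives $\mathbb ED_k\le Cn/k$ for large $k$. Also,
$$\psi_k^\pm\le\max_{\theta\in P_{k-1}}\pm\varphi_k^T\theta\le bD_{k-1}.$$
Hence $\mathbb E\gamma_k\le b\,\mathbb ED_{k-1}\le Cn^{3/2}/k$ for large $k$.

*Uncapped rule, lower bound on selections.* Let $\gamma_k'$ be the decision (4) computed with $P_{k-2}$ in place of $P_{k-1}$. Then $\gamma_k'\le\gamma_{k-1}+\gamma_k$. Put $Y=P_{k-2}-P_{k-2}$ and $W_k'=\max_{v\in Y}\varphi_k^Tv$, and let $Y^\circ$ be the polar body of $Y$. The Blaschke–Santaló inequality states that $\mu(Y)\mu(Y^\circ)\le v_n^2$ [15]. Since $\mu(Y)\ge V_{k-2}$,
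$$\mathbb P(W_k'\le x\mid\mathcal F_{k-2})\le\frac{x^n\mu(Y^\circ)}{2^n}\le\frac{(\pi ex/n)^n}{V_{k-2}}.$$
This is at most $1/2$ for $x=nV_{k-2}^{1/n}/18$. By Lemma 2, $V_{k-2}^{1/n}\ge c\sigma_k$ with probability at least $3/4$. So $W_k'\ge cn^{3/2}/k$ with probability at least $3/8$.

Proposition 1(i) and (ii), applied to $P_{k-2}$, give $\mathbb E\gamma_k'\ge\mathbb Eq(aW_k'/2)\ge cn^{3/2}/k$ for large $k$. Summing over $k$ completes the proof. ∎

**Remark 8.** Stacking the rows gives a Frobenius diameter of at most $C\sqrt{n_x}\,n/K$ with probability at least $1-n_xe^{-n}$. For this family, the guarantee for the coreset is thus smaller than the full-data bound $\tilde O(n_x^{3/2}n^2/K)$ of [7]. The order $n^{3/2}$ in (i) also appears as the expected number of facets of the isotropic Poisson zero cell [21].

## VII. Conclusion and Future Directions

We strengthened the volume convergence theorem of [1] to convergence of the diameter, with the same order as the full dataset under power-law boundary mass. For well-conditioned problems, a capped threshold attains this accuracy with $\Theta(n\ln K)$ selections, which is optimal. It remains open whether a rule with no tuning attains both orders, and what the best dependence on $\chi$ is.
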